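# Immediate Prediction under Representation Insensitivity and Specificity: A Sharp Lower Bound on Imprecision and a Characterisation of the Imprecise Dirichlet Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coherent inference systems for exchangeable categorical observations that are representation insensitive and specific. The Imprecise Dirichlet Multinomial Models (IDMM) were once conjectured to be the most conservative systems of this kind. We prove that, for immediate prediction, they lie at the opposite extreme. In every such system, $n$ times the upper probability of a non-trivial event unseen in $n$ trials has a limit $\sigma\in[0,\infty]$, and no immediate predictive lower prevision exceeds that of the IDMM with hyperparameter $\sigma$. The values $0$ and $\infty$ stand for the Haldane and vacuous limit cases.

One qualitative requirement forces equality. If, for infinitely many $n$, the first occurrence of an event after $n$ trials does not widen its probability interval, then all immediate predictive lower previsions are those of an IDMM or of a limit case. No minimality or concavity assumption is needed. The proof classifies the lower probability functions of all such systems that give an event seen once a lower probability asymptotic to $1/n$. Examples show that specificity cannot be dropped, and that an arbitrarily small asymptotic widening already permits imprecision of order at least $n^{-1/2}$. For events about two future observations, widening is unavoidable outside the two limit cases.

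## 1. Introduction

Suppose that an event has occurred $k$ times in $n$ exchangeable trials. The Imprecise Dirichlet Multinomial Model, or IDMM (Walley, 1996; Walley & Bernard, 1999), gives its occurrence in the next trial the probability interval
$$\Big[\frac{k}{n+s},\frac{k+s}{n+s}\Big],$$
where $s>0$ is a hyperparameter. We ask which general principles force this rule, and whether a rule obeying the same principles can be more informative.

For precise probabilities, questions of the first kind go back to Johnson's derivation of Dirichlet predictions (see Zabell, 1982). A more recent derivation is due to Diniz, De Bock, and Van Camp (2016). For imprecise probabilities, attention has centred on two principles. *Representation insensitivity* makes inferences independent of how the categories are named and pooled. *Specificity* (Bernard, 1997) lets us discard past observations of categories that are known not to occur in the trials being predicted.

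De Cooman, Miranda, and Quaeghebeur (2009) single out the IDMM within their class of mixing systems, where the lower probability is linear in $k$ by construction. The closest work to ours is that of De Cooman, De Bock, and Diniz (2015). They show that the two principles admit many other systems, some more conservative than the IDMM. They therefore add a third principle, concave surprise. Their Theorem 26 states that the *most conservative* system obeying all three, with lower probability $1/(1+s)$ for repeating a single observation, has the immediate predictive lower previsions of the IDMM. Concave surprise is a strong assumption: together with the super-additivity implied by representation insensitivity, it again amounts to linearity in $k$.

The same authors also consider a purely qualitative property, namely that a new observation should never widen the predictive interval of an event. They check it in examples. We prove that, given the two principles, it characterises the IDMM's immediate predictive lower previsions and their two limit cases. It is even enough to require it at the first occurrence of an event, for infinitely many sample sizes.

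We recall the framework in Section 2. In Section 3, we show that the predictions for rare events control those for all events. This leads in Section 4 to our lower bound on imprecision, and in Section 5 to the characterisation and a quantitative version of it. Section 6 constructs systems that show how far the assumptions can be weakened, and Section 7 looks beyond the next observation. All proofs are in Appendix A.

## 2. Inference Systems and Immediate Prediction

The definitions and facts in this section come from De Cooman et al. (2015, Sections 5–15).

### 2.1 Coherent Inference Systems

A *category set* $A$ is a non-empty finite set, and $\Sigma_A$ is the simplex of probability mass functions $\theta$ on it. For a count vector $m\in\mathbb N_0^A$, we write $\theta^m:=\prod_{x\in A}\theta_x^{m_x}$. For $B\subseteq A$, we write $\theta_B$ and $m_B$ for sums of components over $B$, and $m|_B$ for the restriction of $m$.

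A *coherent inference system* $\Phi$ assigns to every $A$ a set $\Phi(A)$ of polynomials on $\Sigma_A$ that contains all monomials, excludes $0$, and is closed under positive linear combinations. It represents exchangeable beliefs about an infinite sequence of observations. The lower prevision given counts $m$ is
$$\underline H_A(p|m):=\sup\{c\in\mathbb R:(p-c)\theta^m\in\Phi(A)\}.$$
It is super-additive, positively homogeneous and at least $\min p$. The predictive lower prevision of a gamble on finitely many future observations is found by applying $\underline H_A(\cdot|m)$ to its multinomial expectation. In particular, the *immediate* predictive lower prevision of $f\colon A\to\mathbb R$ is
$$\underline P^1_A(f|m):=\underline H_A\Big(\sum_{x\in A}f(x)\theta_x\,\Big|\,m\Big).$$

### 2.2 Representation Insensitivity and Specificity

For an onto map $\rho\colon A\to D$, let $R_\rho\colon\mathbb R^A\to\mathbb R^D$ add up the components in each fibre. The system is *representation insensitive* if
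$$(p\circ R_\rho)\theta^m\in\Phi(A)\iff p\,\theta^{R_\rho(m)}\in\Phi(D)\tag{RI}$$
for all such $\rho$, all $m$ and all polynomials $p$ on $\Sigma_D$. It is *specific* if
$$p\,\theta^m\in\Phi(A)\iff p\,\theta^{m|_B}\in\Phi(B)\tag{SP}$$
for all non-empty $B\subseteq A$, all $m$ and all homogeneous polynomials $p$ in the variables $\theta_x$, $x\in B$. These are the forms given in Theorems 7 and 11 of De Cooman et al. (2015). The set $\mathbb C_{\rm rs}$ of coherent systems with both properties is closed under non-empty infima, which are formed by intersecting the sets $\Phi(A)$.

### 2.3 Immediate Prediction

An event $B$ is *non-trivial* if $\emptyset\ne B\ne A$. In a coherent representation insensitive system, its immediate lower probability is a function $\varphi(n,k)$ of $n=m_A$ and $k=m_B$ alone. By Theorem 14 of De Cooman et al. (2015), this *lower probability function* has the following properties:

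F1. $\varphi(n,0)=0$, and $\varphi(n,k+j)\ge\varphi(n,k)+\varphi(n,j)$ for $k+j\le n$;

F2. $\varphi(n+1,k)\le\varphi(n,k)$;

F3. $\varphi(n,k)[1-\varphi(n+1,k+1)]\ge[1-\varphi(n,k)]\varphi(n+1,k)$.

The *imprecision* $\iota(n,k):=1-\varphi(n,n-k)-\varphi(n,k)$ is the width of the predictive interval. We say that $\Phi$ has *non-increasing imprecision* if
$$\iota(n+1,k)\le\iota(n,k)\ \text{ and }\ \iota(n+1,k+1)\le\iota(n,k)\quad\text{for all }0\le k\le n.\tag{NI}$$
This is Condition (35) of that paper. The system has *concave surprise* if $\varphi(n,\cdot)$ is concave for every $n$.

For $s\in[0,\infty]$, let
$$\underline P^{s,1}_{{\rm IDM},A}(f|m):=\frac{\sum_{x\in A}m_xf(x)+s\min f}{m_A+s},\tag{1}$$
read as $\min f$ when $m=0$ or $s=\infty$. These are the immediate predictive lower previsions of the IDMM system $\Phi^s_{\rm IDM}$ for $0<s<\infty$, of the Haldane system for $s=0$, and of the nearly vacuous system for $s=\infty$. All of these systems belong to $\mathbb C_{\rm rs}$. So does the skeptical IDMM system $\Phi^s_{\rm SI}$, $0<s<\infty$, which has $\varphi(n,k)=k/(n+s)$ for $k<n$ and $\varphi(n,n)=1$ for $n\ge1$.

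*Running Example.* For $0<\sigma\le s<\infty$, the system $\Phi^{\sigma,s}:=\inf\{\Phi^\sigma_{\rm IDM},\Phi^s_{\rm SI}\}$ has, for $n\ge1$,
$$\varphi(n,k)=\frac{k}{n+s}\ \text{ for }k<n,\qquad\varphi(n,n)=\frac{n}{n+\sigma}.\tag{2}$$
Suppose that a birdwatcher uses $\Phi^{1,4}$. After 99 birds without a wren, her interval for a wren is $[0,1/100]$. If the next bird is a wren, it becomes $[1/104,5/104]$, almost four times as wide. ◊

## 3. Odds and Rare Events

In Sections 3–5, $\Phi$ is any member of $\mathbb C_{\rm rs}$. Let
$$\ell(a,b):=\varphi(a+b,a)\quad\text{and}\quad w(b,a):=\frac{1-\ell(a,b)}{\ell(a,b)}\in[0,\infty].$$
Thus $w(b,a)$ gives the upper odds on an event seen $b$ times against its complement, seen $a$ times. By specificity, the same odds apply to any two disjoint non-empty events with these counts. This allows us to add and to chain comparisons.

**Proposition 1.** *For all $a,b,c\in\mathbb N_0$:*

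O1. $w(b+c,a)\le w(b,a)+w(c,a)$;

O2. $1/w(b,a+c)\ge1/w(b,a)+1/w(b,c)$;

O3. $w(b,a)\le w(b,c)\,w(c,a)$ *whenever both factors are finite;*

O4. $w(b,a)\ge b/a$ *whenever $a\ge1$.*

Our main device is to let the intermediate count $c$ in O3 tend to infinity. The two events being compared then both become rare.

**Proposition 2.** *For every $k\in\mathbb N_0$, the limits*
$$L(k):=\lim_{n\to\infty}n\varphi(n,k)\quad\text{and}\quad U(k):=\lim_{n\to\infty}n[1-\varphi(n,n-k)]$$
*exist, and $0\le L(k)\le k\le U(k)\le\infty$. For all $a\ge1$ and $b\ge0$,*
$$\frac{U(b)}{a}\le w(b,a)\le\frac{U(b)}{L(a)},\tag{3}$$
*where the second inequality assumes $L(a)>0$. If $L(1)>0$, then every $U(b)$ is finite.*

We can regard $L(k)$ and $U(k)$ as the lower and upper effective counts of an event seen $k$ times in a very long sample.

**Definition 3** (Novelty Index). The *novelty index* of $\Phi$ is $\sigma:=U(0)$.

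The system $\Phi^s_{\rm IDM}$ has novelty index $s$, with $L(k)=k$ and $U(k)=k+s$. The next result shows that no upper effective count can grow more slowly.

**Proposition 4.** *For every $k\in\mathbb N_0$, $U(k+1)\ge U(k)+1$. If $L(k)>0$, then also $L(k+1)\le L(k)+1$.*

## 4. The Lower Bound on Imprecision

It follows that the allowance a system makes for unseen events must also be made for events that have been seen, at every sample size.

**Theorem 5.** *Let $\Phi\in\mathbb C_{\rm rs}$ have novelty index $\sigma\in[0,\infty]$. Then*
$$\underline P^1_A(f|m)\le\underline P^{\sigma,1}_{{\rm IDM},A}(f|m)$$
*for all category sets $A$, count vectors $m$ and gambles $f$ on $A$. In particular, for $n\ge1$ and $0\le k\le n$,*
$$\varphi(n,k)\le\frac{k}{n+\sigma}\quad\text{and}\quad\iota(n,k)\ge\frac{\sigma}{n+\sigma},$$
*where the fractions are read as $0$ and $1$ when $\sigma=\infty$.*

The systems listed after Equation (1) attain all these bounds at once. For a given novelty index, the IDMM's immediate predictive lower previsions are therefore the *least* conservative ones possible.

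Figure 1 of De Cooman et al. (2015) compares the IDMM with two other systems that have $\varphi(n,n)=n/(n+s)$ for all $n\ge1$. Both have intervals that include the IDMM's. Theorem 5 shows that every member of $\mathbb C_{\rm rs}$ with those values does.

## 5. Characterisation by Non-Increasing Imprecision

When $\sigma<\infty$, we measure the widening caused by $k$ occurrences of a rare event by
$$\delta_k:=\lim_{n\to\infty}n[\iota(n,k)-\iota(n,0)]=[U(k)-k-\sigma]+[k-L(k)].\tag{4}$$
Both brackets are non-negative, by Propositions 2 and 4. So $\delta_1=0$ requires $L(1)=1$, which means that a single occurrence receives its full weight. We can determine all lower probability functions with this property.

**Theorem 6.** *Let $\Phi\in\mathbb C_{\rm rs}$ satisfy $n\varphi(n,1)\to1$. Then its novelty index $\sigma$ is finite, and there is a finite $s\ge\sigma$ such that $\varphi$ is given by Equation (2). Every pair $0\le\sigma\le s<\infty$ occurs.*

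The main difficulty is to prove that $U(b)-b$ is the same for all $b\ge1$. We do this by following an extremal posterior along a long run of one category, and estimating the probability of that run in two ways. This step uses specificity for arbitrarily many future observations.

We now come to our main result.

**Theorem 7.** *For $\Phi\in\mathbb C_{\rm rs}$, the following statements are equivalent:*

(i) *$\iota(n+1,1)\le\iota(n,0)$ for infinitely many $n$;*

(ii) *$\Phi$ has non-increasing imprecision;*

(iii) *$\Phi$ has concave surprise;*

(iv) *there is an $s\in[0,\infty]$ such that $\underline P^1_A(\cdot|m)=\underline P^{s,1}_{{\rm IDM},A}(\cdot|m)$ for all $A$ and $m$.*

*If they hold, then $s=\sigma$. If they fail, then $\sigma<\infty$ and $n[\iota(n+1,1)-\iota(n,0)]\to\delta_1\in(0,\infty]$.*

This includes Theorem 26 of De Cooman et al. (2015). It removes the restriction to the most conservative system, and replaces concavity at all counts by statement (i).

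Non-increasing imprecision need not be regarded as compulsory. There are good arguments for widening intervals after surprising data (Walter & Augustin, 2009), and such widening differs from dilation, where intervals expand whatever is observed (Seidenfeld & Wasserman, 1993). Theorem 7 says that, within $\mathbb C_{\rm rs}$, every departure from the rules (1) entails widening at all sufficiently late first occurrences.

If the widening is small for every $k$, the lower probabilities stay close to the IDMM's.

**Theorem 8.** *Let $\Phi\in\mathbb C_{\rm rs}$ have $\sigma<\infty$ and $\varepsilon:=\sup_k\delta_k<1$. Then for all $1\le k\le n$,*
$$\min\Big\{\frac{k}{n+\sigma+\varepsilon},\ \frac{k-\varepsilon}{n+\sigma-\varepsilon}\Big\}\le\varphi(n,k)\le\frac{k}{n+\sigma}.\tag{5}$$

## 6. The Perturbed Dirichlet Inference Systems

To test the limits of these results, we need further members of $\mathbb C_{\rm rs}$. We adapt the face-by-face construction of the skeptical systems of De Cooman et al. (2015). We combine it with bounded density ratios (DeRobertis & Hartigan, 1981) and with discounted counts, an idea familiar from Pitman's (1995) prediction rule.

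Fix real numbers $s\ge0$, $0\le d<1$ and $C\ge1$. For a category set $K$, let $\Gamma_K$ consist of the $\alpha\in\mathbb R^K$ whose positive parts sum to at most $s$ and whose negative parts sum to at most $d$. A *weight* is a Borel function $G\colon\Sigma_K\to[1,C]$.

Let $\Psi^{s,d,C}(A)$ consist of the non-zero polynomials $p$ that pass the following test on every minimal non-empty $K\subseteq A$ with $p|_{\Sigma_K}\ne0$:
$$\int_{\Sigma_K}p(\theta)G(\theta)\prod_{x\in K}\theta_x^{\alpha_x-1}\,{\rm d}\theta>0\quad\text{for all }\alpha\in\Gamma_K\text{ and all weights }G.\tag{6}$$
For a singleton $K$, integration means evaluation. Otherwise $p$ vanishes on the boundary of $\Sigma_K$, so its restriction is divisible by $\prod_{x\in K}\theta_x$. The integral then converges because $d<1$.

**Proposition 9.** *$\Psi^{s,d,C}\in\mathbb C_{\rm rs}$. It has $\varphi(n,n)=1$ for $n\ge1$, and for $0<k<n$,*
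$$\varphi(n,k)=\inf_{\alpha,G}\frac{E[G(\theta)\theta_1]}{E[G(\theta)]},\quad\text{where }\theta\sim{\rm Dir}(k+\alpha_1,n-k+\alpha_2),$$
*with $\alpha$ ranging over $\Gamma_{\{1,2\}}$ and $G$ over the weights.*

**Theorem 10.** *Let $0<\sigma<\infty$.*

(a) *For every $N\ge1$, some $\Phi\in\mathbb C_{\rm rs}$ with novelty index $\sigma$ satisfies (NI) for all $n\le N$, but violates Theorem 7(iv).*

(b) *For every $\eta>0$, some $\Phi\in\mathbb C_{\rm rs}$ with novelty index $\sigma$ has $\delta_1\le\eta$ and $L(1)\ge1-\eta$, while $\iota(2k,k)\ge c/\sqrt k$ for some $c>0$ and all $k\ge1$.*

(c) *Let $0<\varepsilon<1$, and choose either expression in the minimum in (5). Some $\Phi\in\mathbb C_{\rm rs}$ with novelty index $\sigma$ and $\sup_k\delta_k=\varepsilon$ has $\varphi(n,k)$ equal to that expression for all $0<k<n$.*

*Moreover, there is a coherent and representation insensitive system that satisfies (NI) and $n\varphi(n,1)\to1$, but whose lower probability function is not of the form (2).*

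Thus no bounded range of sample sizes suffices in Theorem 7, and specificity is needed in Theorems 6 and 7. Part (c) shows that Theorem 8 is sharp for $0<k<n$. Part (b) explains why that theorem involves every $\delta_k$: although $\delta_1=0$ forces imprecision $\sigma/(n+\sigma)$ at all counts, no positive bound on $\delta_1$ even forces imprecision $O(1/n)$.

## 7. Beyond Immediate Prediction

The conditions of Theorem 7 also fix the lower and upper distribution functions of the number of future occurrences of any event.

**Theorem 11.** *Let $\Phi\in\mathbb C_{\rm rs}$ satisfy the statements of Theorem 7 with $0<s<\infty$. Consider a non-trivial event seen $k$ times in $n\ge1$ trials, and let $Y$ count its occurrences in the next $\hat n$ trials. For non-decreasing $g$, the lower and upper previsions of $g(Y)$ are its beta-binomial expectations with parameters $(k,n-k+s)$ and $(k+s,n-k)$, respectively.*

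A zero parameter here denotes the corresponding degenerate distribution. In particular, the interval for two occurrences in the next two trials has width
$$\frac{s(s+2k+1)}{(n+s)(n+s+1)}.\tag{7}$$
This rules out extending (NI) by even one step, except in the limit cases.

**Corollary 12.** *Let $\Phi\in\mathbb C_{\rm rs}$. Suppose that, for every $A$ and $E\subseteq A^2$, adding an observation to the sample never widens the probability interval for the next two observations to lie in $E$. Then the immediate predictive lower previsions of $\Phi$ are those of the Haldane system or of the nearly vacuous system. Both of these systems have the stated property.*

## 8. Conclusion

Representation insensitivity and specificity admit many coherent inference systems. They nevertheless impose a common lower bound on immediate imprecision, determined by the novelty index. The IDMM attains this bound, and so does every system whose intervals do not widen at first occurrences.

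Our characterisation concerns lower previsions for the next observation and for monotone functions of a future count. It does not identify the entire system, and it does not address the conjectures of De Cooman et al. (2015) about smallest systems. We also leave open the best form of Theorem 8 when $\varepsilon\ge1$.

## Appendix A. Proofs

### A.1 Proofs of Results in Section 3

*Proof of Proposition 1.* For disjoint non-empty $X,Y\subseteq A$,
$$w(m_Y,m_X)=\inf\{t>0:(t\theta_X-\theta_Y)\theta^m\in\Phi(A)\},\tag{8}$$
and the set on the right is upward closed. For two categories, this follows from $t\theta_x-\theta_y=(1+t)\big(\theta_x-\frac1{1+t}\big)$. The general case reduces to this one by pooling $X$ and $Y$ with (RI), and discarding the other categories with (SP).

Now take $A=\{x,y,z\}$ and $m=(a,b,c)$. Multiply the following identities by $\theta^m$:
$$\begin{aligned}
(t\theta_x-\theta_y)+(t'\theta_x-\theta_z)&=(t+t')\theta_x-(\theta_y+\theta_z),\\
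(\theta_x-\theta_y/t)+(\theta_z-\theta_y/t')&=(\theta_x+\theta_z)-(1/t+1/t')\theta_y,\\
(t\theta_z-\theta_y)+t(t'\theta_x-\theta_z)&=tt'\theta_x-\theta_y.
\end{aligned}$$
Let $t$ and $t'$ decrease to the relevant odds. Equation (8) and closure under positive combinations give O1, O2 and O3, respectively. Infinite odds on the right make O1 trivial. In O2, they are handled by taking $1/t=0$ or $1/t'=0$, since monomials belong to $\Phi(A)$.

For O4, we may assume $b\ge1$. By F1, $\ell(ab,ab)\le1/2$. So O1 and O2 give
$$1\le w(ab,ab)\le a\,w(b,ab)\le\frac ab\,w(b,a).\qquad\square$$

*Proof of Proposition 2.* By O2, the non-negative sequence $a\mapsto1/w(b,a)$ is super-additive. Fekete's lemma shows that $a\,w(b,a)$ converges to its infimum over $a\ge1$, which is at least $b$ by O4. If this infimum is finite, then $w(b,a)\to0$, and $(a+b)[1-\ell(a,b)]$ has the same limit. If it is infinite, then $\ell(a,b)=0$ for all $a$. In both cases,
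$$U(b)=\lim_{a\to\infty}a\,w(b,a)=\inf_{a\ge1}a\,w(b,a).$$
This proves the first inequality in (3).

Clearly $L(0)=0$. For $a\ge1$, the sequence $b\mapsto w(b,a)$ is sub-additive by O1 and non-decreasing by F2. Its terms for $b\ge1$ are therefore all finite or all infinite. By Fekete's lemma and O4, $b/w(b,a)$ has a limit in $[0,a]$. Since $\ell(a,b)\le a/(a+b)\to0$ by O4, this limit is $L(a)$.

If $L(a)>0$ and $U(b)<\infty$, then O3 gives, as $c\to\infty$,
$$w(b,a)\le\frac{c\,w(b,c)}{c/w(c,a)}\longrightarrow\frac{U(b)}{L(a)}.$$
For $U(b)=\infty$ there is nothing to prove. Finally, if $L(1)>0$, then all $w(b,1)$ are finite, and $U(b)\le w(b,1)$. □

*Proof of Proposition 4.* By F2, $U(k)\le U(k+1)$. The first claim is trivial if $U(k+1)=\infty$. If $U(k)=0$, then $k=0$ and it follows from $U(1)\ge1$.

Otherwise, both limits are finite and positive. Let $u_a:=1-\ell(a,k)$ and $v_a:=1-\ell(a,k+1)$. For large $a$, F3 gives
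$$\log\frac{u_{a+1}}{u_a}\ge\log\frac{1-v_a}{1-u_a}=-\frac{U(k+1)-U(k)+o(1)}{a}.$$
Summing yields $\log u_a\ge-[U(k+1)-U(k)+o(1)]\log a$. But $au_a\to U(k)$ implies $\log u_a=-\log a+O(1)$. Hence $U(k+1)-U(k)\ge1$.

If $L(k)>0$, then F3 similarly gives, for large $b$,
$$\log\frac{\ell(k,b+1)}{\ell(k,b)}\le\log\frac{1-\ell(k+1,b)}{1-\ell(k,b)}=-\frac{L(k+1)-L(k)+o(1)}{b}.$$
Sum again, and use $\log\ell(k,b)=-\log b+O(1)$. □

### A.2 Credal Sets

Let $\mathcal M_A(m)$ be the convex set of Borel probability measures $\mu$ on $\Sigma_A$ whose expectations satisfy $\mu(p)\ge\underline H_A(p|m)$ for all polynomials $p$. By the Hahn–Banach, Stone–Weierstrass and Riesz theorems, each value $\underline H_A(p|m)$ is attained by some $\mu\in\mathcal M_A(m)$. If $p\theta^m\in\Phi(A)$, then $\mu(p)\ge0$ for all $\mu\in\mathcal M_A(m)$. Also, (RI) gives
$$\underline H_A(p\circ R_\rho|m)=\underline H_D(p|R_\rho(m)).\tag{9}$$

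**Lemma 13.** *Let $\mu\in\mathcal M_A(m)$, and let $u,v$ be count vectors.*

M1. *If $\mu(\theta^u)>0$, then the updated measure $\theta^u\mu/\mu(\theta^u)$ belongs to $\mathcal M_A(m+u)$.*

M2. *If $x\ne y$ and $W:=w(m_y,m_x)<\infty$, then $\mu\big((W\theta_x-\theta_y)(\theta_x+\theta_y)^r\big)\ge0$ for all $r\in\mathbb N_0$.*

M3. $\underline H_A(\theta^v|m+u)\ge\underline H_A(\theta^{u+v}|m)$.

*Proof of Lemma 13.* For M1, take $c<\underline H_A(p|m+u)$. Then $(p-c)\theta^{m+u}\in\Phi(A)$, so $\mu((p-c)\theta^u)\ge0$.

For M2, take $t>W$. On $\Sigma_{\{x,y\}}$, the homogeneous polynomial $q:=(t\theta_x-\theta_y)(\theta_x+\theta_y)^r$ equals $t\theta_x-\theta_y$. Hence $q\theta^m\in\Phi(A)$ by (8) and (SP). Let $t$ decrease to $W$.

M3 is trivial if its right side is zero. Otherwise, take $0\le c<\underline H_A(\theta^{u+v}|m)$. The polynomial $(\theta^v-c)\theta^u$ dominates $\theta^{u+v}-c$, so it has positive lower prevision given $m$. Thus $(\theta^v-c)\theta^{m+u}\in\Phi(A)$. □

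### A.3 Proofs of Results in Sections 4 and 5

*Proof of Theorem 5.* Proposition 4 gives $U(b)\ge b+\sigma$. By (3), $w(n-k,k)\ge(n-k+\sigma)/k$ for $1\le k\le n$. Together with F1, this proves the bounds on $\varphi$ and $\iota$.

Now consider $f$ and $m$, with $n:=m_A$. After subtracting a constant, we may assume $\min f=f(y)=0$. We refine $A$ to a set $A'$ with counts $m'$ and pooling map $\rho\colon A'\to A$, as follows.

- Each observed category $x\ne y$ is split into $m_x$ categories of count one. Call the set of all these categories $T$.
- The category $y$ is kept, as is the set $Z$ of unobserved categories other than $y$.
- A set $Z'$ of $N$ new categories of count zero is added, and is mapped to $y$.

If $T\ne\emptyset$, choose $\mu\in\mathcal M_{A'}(m')$ with $\mu(\theta_T)=\varphi(n,|T|)$. Otherwise choose any $\mu\in\mathcal M_{A'}(m')$. By (9) and convexity, we may average $\mu$ over the permutations of $T$ and those of $Z\cup Z'$. Then $\mu(\theta_t)\le1/(n+\sigma)$ for $t\in T$, and $\mu(\theta_z)\le1/N$ for $z\in Z$. Hence
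$$\underline P^1_A(f|m)=\underline P^1_{A'}(f\circ\rho|m')\le\underline P^{\sigma,1}_{{\rm IDM},A}(f|m)+\frac{|Z|\max f}{N}.$$
Let $N\to\infty$. □

*Proof of Theorem 6.* By F1, $L(a)\ge aL(1)=a$, so $L(a)=a$ for all $a$. Proposition 2 shows that all $U(b)$ are finite and that
$$w(b,a)=U(b)/a\quad\text{for }a\ge1,\ b\ge0.\tag{10}$$
Let $s:=U(1)-1$. By Proposition 4, $s\ge\sigma$ and $U(b)\ge b+s$ for $b\ge1$. Equation (2) follows once we prove the reverse inequality. So fix $b\ge1$, and let $W:=U(b)\ge1$.

*Step 1: an extremal measure stays extremal.* Take $A=\{x,y,z\}$ and $m=(1,b,1)$. Choose $\mu\in\mathcal M_A(m)$ attaining the lower probability of $\{x,z\}$. By (10),
$$\mu(\theta_x+\theta_z)=\frac2{W+2}\quad\text{and}\quad\mu(\theta_y)=\frac W{W+2}.$$
By M2 and (10), both $\mu(\theta_x)$ and $\mu(\theta_z)$ are at least $\mu(\theta_y)/W$. So both equal $1/(W+2)$. In particular, $\mu(W\theta_x-\theta_y)=0$, and $M_j:=\mu(\theta_z^j)>0$ for all $j$. By M1, $\mu_j:=\theta_z^j\mu/M_j$ belongs to $\mathcal M_A(1,b,j+1)$.

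Expanding $1=(\theta_z+(\theta_x+\theta_y))^j$, we find
$$0=\mu(W\theta_x-\theta_y)=\sum_{i=0}^j\binom jiM_i\,\mu_i\big((W\theta_x-\theta_y)(\theta_x+\theta_y)^{j-i}\big).$$
Every term is non-negative by M2, so every term vanishes. The last one gives $\mu_j(\theta_y)=W\mu_j(\theta_x)$.

*Step 2: an upper bound for a long run.* It follows that
$$\frac{M_{j+1}}{M_j}=\mu_j(\theta_z)=1-(W+1)\mu_j(\theta_x)\le1-(W+1)\varphi(j+b+2,1).$$
Since $L(1)=1$, taking logarithms and summing gives
$$M_j\le j^{-(W+1)+o(1)}.\tag{11}$$

*Step 3: a lower bound for the same run.* Pool $x$ and $y$ into one category $t$, and let $D:=\{z,t\}$, with counts listed in this order. By (9) and M3,
$$M_j\ge\underline H_D\big(\theta_z^j\,\big|\,(1,b+1)\big)\ge\underline H_D\big(\theta_z^j\theta_t^b\,\big|\,(1,1)\big).$$
For any measure in $\mathcal M_D(1,1)$, the expectation of $\theta_z^j\theta_t^b$ is the probability of $j$ occurrences of $z$ followed by $b$ occurrences of $t$. Applying M1 at each step, we obtain
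$$M_j\ge\prod_{i=1}^j\ell(i,1)\prod_{i=1}^b\ell(i,j+1).$$
All factors are positive by (10), so the updates are well defined. Since $\ell(i,1)=i/(i+1+s)$, the first product is $j^{-(1+s)+o(1)}$. Since $L(i)=i$, the second is asymptotic to $b!\,j^{-b}$. Hence $M_j\ge j^{-(b+s+1)+o(1)}$. Comparison with (11) gives $W\le b+s$, as required.

Finally, the pairs with $\sigma>0$ are realised by $\Phi^{\sigma,s}$, those with $\sigma=0<s$ by $\Phi^s_{\rm SI}$, and $\sigma=s=0$ by the Haldane system. □

*Proof of Theorem 7.* If $\sigma=\infty$, then Theorem 5 gives (iv) with $s=\infty$.

Suppose that $\sigma<\infty$ and $\delta_1=0$. By (4), $L(1)=1$ and $U(1)=1+\sigma$. Theorem 6 then gives $\varphi(n,k)=k/(n+\sigma)$ for all $n\ge1$ and $k\le n$. For $m\ne0$, every $\mu\in\mathcal M_A(m)$ therefore has $\mu(\theta_x)\ge m_x/(m_A+\sigma)$, so
$$\underline P^1_A(f|m)\ge\min f+\sum_{x\in A}[f(x)-\min f]\frac{m_x}{m_A+\sigma}=\underline P^{\sigma,1}_{{\rm IDM},A}(f|m).$$
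For $m=0$, the required lower bound is just $\min f$. With Theorem 5, this gives (iv) with $s=\sigma$.

Whenever $\sigma<\infty$, Proposition 2 gives $n[\iota(n+1,1)-\iota(n,0)]\to\delta_1\ge0$. If (iv) fails, the preceding arguments show that $\sigma<\infty$ and $\delta_1>0$, so (i) fails as well. This proves (i)⇒(iv) and the last assertion.

Under (iv), $\varphi(n,\cdot)$ is linear and $\iota(n,k)=s/(n+s)$ for $n\ge1$. This gives (ii), (iii) and $s=\sigma$. Clearly (ii) implies (i).

Under (iii), concavity and $\varphi(n+1,0)=0$ give $\varphi(n+1,n+1)\le\varphi(n+1,n)+\varphi(n+1,1)$. This says that $\iota(n+1,1)\le\iota(n+1,0)$. By O2, $w(0,\cdot)$ is non-increasing, so $\iota(n+1,0)\le\iota(n,0)$. Hence (i) holds. □

*Proof of Theorem 8.* The upper bound is part of Theorem 5. By (4), $k-L(k)\le\varepsilon<1$, so $L(k)>0$ for $k\ge1$. By Proposition 4, both $k-L(k)$ and $U(k)-k$ are therefore non-decreasing. Let $d\in[0,\varepsilon]$ be the limit of the first sequence. By (4), the limit of the second is at most $\sigma+\varepsilon-d$. So (3) gives
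$$w(n-k,k)\le\frac{n-k+\sigma+\varepsilon-d}{k-d},\quad\text{that is,}\quad\varphi(n,k)\ge\frac{k-d}{n+\sigma+\varepsilon-2d}.$$
The last expression is a fractional linear function of $d$ with no pole in $[0,\varepsilon]$. Its minimum on that interval is attained at an endpoint, which yields (5). □

### A.4 Proofs of Results in Section 6

Let $A[m]:=\{x\in A:m_x>0\}$. Let $S_{A,m}(p)$ be the family of non-empty sets $K$ with $A[m]\subseteq K\subseteq A$ and $p|_{\Sigma_K}\ne0$. We write $\min$ for the set of minimal members of a family. We use three facts from De Cooman et al. (2015, Lemmas 44, 46 and 51):

S1. $S_{A,0}(p\theta^m)=S_{A,m}(p)$.

S2. For onto $\rho\colon A\to D$, the map $K\mapsto\rho(K)$ sends $\min S_{A,m}(p\circ R_\rho)$ onto $\min S_{D,R_\rho(m)}(p)$.

S3. For $p$ homogeneous of positive degree in the variables of $B\subseteq A$, the map $K\mapsto K\cap B$ sends $\min S_{A,m}(p)$ onto $\min S_{B,m|_B}(p)$.

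*Proof of Proposition 9.* Write $\Psi$ for $\Psi^{s,d,C}$.

*Coherence.* The set $\Psi(A)$ excludes $0$, contains all monomials, and is closed under positive scaling. Take $p_1,p_2\in\Psi(A)$, and let $K$ be minimal in $S_{A,0}(p_1)\cup S_{A,0}(p_2)$. Each $p_i$ either vanishes on $\Sigma_K$ or passes (6) there, and at least one passes. So $p_1+p_2$ passes on $K$. Thus $S_{A,0}(p_1+p_2)$ is a subfamily of the union that contains all its minimal members. The two families therefore have the same minimal members, and $p_1+p_2\in\Psi(A)$.

*A reformulation of the test.* Let $K\in\min S_{A,m}(p)$, let $e$ be the indicator vector of $K\setminus A[m]$, and let $\beta:=m|_K+e$. All components of $\beta$ are at least one. By minimality, $p|_{\Sigma_K}=\theta^eq$ for a polynomial $q$. In view of S1, the test for $p\theta^m$ on $K$ says that $q$ has positive integral against every measure $G\cdot{\rm Dir}(\beta+\alpha)$, with $\alpha\in\Gamma_K$ and $G$ a weight.

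*Representation insensitivity.* Take $K\in\min S_{A,m}(p\circ R_\rho)$, and let $J:=\rho(K)$. By S2, it suffices to show that the tests on $K$ and $J$ are equivalent.

Each $x\in K\setminus A[m]$ is the only member of $K$ in its fibre. Otherwise it could be removed without changing $\rho(K)$, contradicting minimality. So $R_\rho(e)$ is the indicator vector of the unobserved categories in $J$. If $p|_{\Sigma_J}=\theta^{R_\rho(e)}q$, then $(p\circ R_\rho)|_{\Sigma_K}=\theta^e(q\circ R_\rho)$.

By the pooling property of Dirichlet distributions, the image of $G\cdot{\rm Dir}(\beta+\alpha)$ under $R_\rho$ is $G'\cdot{\rm Dir}(R_\rho(\beta)+R_\rho(\alpha))$. Here $G'$ is a conditional expectation of $G$, and can therefore be taken to be a weight. Every weight $G'$ arises in this way, from $G=G'\circ R_\rho$. Since $R_\rho(\Gamma_K)=\Gamma_J$, the two tests are equivalent.

*Specificity.* Constant $p$ are covered by coherence, so let $p$ be homogeneous of degree $r\ge1$ in the variables of $B$. Take $K\in\min S_{A,m}(p)$, and let $J:=K\cap B$. By S3, it again suffices to compare the tests on $K$ and $J$.

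Minimality gives $K\setminus A[m]\subseteq J$. Write $p(\vartheta)=\vartheta^eq(\vartheta)$ on $\Sigma_J$. On the interior of $\Sigma_K$, with $\vartheta:=\theta|_J/\theta_J$, we have
$$p(\theta)=\theta^e\,\theta_J^{\,r-e_J}q(\vartheta).$$
Here $e_J\le r$, because the restriction of $p$ to the variables of $J$ is a non-zero form of degree $r$ divisible by $\theta^e$.

Under ${\rm Dir}(\beta+\alpha)$, the variables $\theta_J$ and $\vartheta$ are independent, and $\vartheta\sim{\rm Dir}((\beta+\alpha)|_J)$. Hence the image of $\theta_J^{\,r-e_J}G\cdot{\rm Dir}(\beta+\alpha)$ under $\theta\mapsto\vartheta$ is a positive multiple of $G'\cdot{\rm Dir}((\beta+\alpha)|_J)$. The function $G'$ is a weighted average of values of $G$, so it is a weight. Every weight $G'$ arises, from $G(\theta)=G'(\vartheta)$, and restriction maps $\Gamma_K$ onto $\Gamma_J$. The two tests are therefore equivalent.

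*The lower probability function.* If $m\ne0$ and $p$ does not vanish identically on $\Sigma_{A[m]}$, then $A[m]$ is the only minimal member of $S_{A,m}(p)$. Applying the reformulated test to $p=\theta_1-c$ gives the stated values. □

*Proof of Theorem 10.* (a) Take $\Phi^{\sigma,s}$ with $s:=\sigma(1+1/N)$. Its imprecision is $\sigma/(n+\sigma)$ for $k\in\{0,n\}$, and $s/(n+s)$ otherwise. So (NI) can fail only when $n\ge1$ and $s/(n+1+s)>\sigma/(n+\sigma)$. This is equivalent to $n>N$. Since $s\ne\sigma$, statement (iv) fails.

(b) Let $C:=1+\min\{\sigma,\eta\}$, and take $\inf\{\Phi^\sigma_{\rm IDM},\Psi^{0,0,C}\}$. Its lower probability function is the minimum of those of its two components, so its novelty index is $\sigma$. Under $\Psi^{0,0,C}$, the interval for an event seen once in $n\ge2$ trials lies within $[1/(Cn),C/n]$. The infimum therefore has $L(1)\ge1/C\ge1-\eta$ and $U(1)=1+\sigma$. Hence $\delta_1\le\eta$.

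At counts $(k,k)$, use the weight that equals $C$ for $\theta_1<1/2$ and $1$ elsewhere. With $\theta_1\sim{\rm Beta}(k,k)$, this gives
$$\iota(2k,k)\ge2\,\frac{C-1}{C+1}\,E\Big|\theta_1-\frac12\Big|=\frac{C-1}{C+1}\binom{2k}{k}4^{-k}\ge\frac{C-1}{2(C+1)\sqrt k}.$$

(c) The first expression is attained by $\Phi^{\sigma,\sigma+\varepsilon}$. For the second, take $\inf\{\Phi^\sigma_{\rm IDM},\Psi^{\sigma,\varepsilon,1}\}$. The infimum in Proposition 9 is attained at $\alpha=(-\varepsilon,\sigma)$. So this system has $\varphi(n,k)=(k-\varepsilon)/(n+\sigma-\varepsilon)$ for $0<k<n$, and $\varphi(n,n)=n/(n+\sigma)$. Both systems have novelty index $\sigma$, and $\delta_k=\varepsilon$ for all $k\ge1$.

For the last assertion, let $\Phi(A)$ consist of the $p$ for which $p\sum_xc_x\theta_x$ has positive ${\rm Dir}(\alpha)$-expectation for all $c\in[1,2]^A$ and all $\alpha\in\mathbb R^A_{>0}$ with $\alpha_A<2$. This system is coherent, and updating on $m$ replaces $\alpha$ by $\beta:=m+\alpha$. For onto $\rho$, the Dirichlet updating and pooling properties give
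$$E_{{\rm Dir}(\beta)}[(p\circ R_\rho)\theta_x]=\frac{\beta_x}{R_\rho(\beta)_{\rho(x)}}\,E_{{\rm Dir}(R_\rho(\beta))}[p\,\theta_{\rho(x)}].$$
Pooling thus replaces $c$ by its weighted averages over the fibres. Every admissible pair $(c,\alpha)$ on the pooled set arises in this way, so (RI) holds.

For two categories, the normalised predictive probability of the first is
$$\frac1{\beta_1+\beta_2+1}\Big(\beta_1+\frac{c_1\beta_1}{c_1\beta_1+c_2\beta_2}\Big).$$
It increases with $\beta_1$, and decreases with $\beta_2$ and with $c_2/c_1$. With $n=a+b$, we therefore get
$$\varphi(n,a)=\frac1{n+3}\Big(a+\frac a{a+2b+4}\Big)\quad\text{and}\quad\iota(n,a)=\frac{3-h(a,b)}{n+3},$$
where $h(a,b):=\frac a{a+2b+4}+\frac b{b+2a+4}<1$. Now
$$h(a,b)-h(a+1,b)\le\frac{2b}{(b+2a+4)(b+2a+6)}\le\frac2{n+6}.$$
Hence $(n+3)[h(a,b)-h(a+1,b)]<2<3-h(a,b)$, which gives $\iota(n+1,a+1)<\iota(n,a)$. The other half of (NI) follows by symmetry. Finally, $n\varphi(n,1)\to1$, but $\varphi(3,2)=3/8$ differs from $2\varphi(3,1)=10/27$. □

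### A.5 Proofs of Results in Section 7

*Proof of Theorem 11.* By (9), we may work with two categories, success and failure. Each $\mu\in\mathcal M_A(k,n-k)$ defines an exchangeable sequence. Let $q(a,b)$ be its conditional probability of success at total counts $(a,b)$, whenever these are reached with positive probability. By M1,
$$q(a,b)\ge\frac a{a+b+s}.\tag{12}$$
The right side is the transition probability of the Pólya urn with initial weights $(k,n-k+s)$. It is non-decreasing in $a$ for fixed $a+b$. If we drive both processes with the same uniform random variables, the number of successes under $\mu$ is thus never smaller than that of the urn. The urn's expectation of $g(Y)$ is therefore a lower bound.

To see that it is attained, choose $\mu$ with equality in (12) at $(k,n-k)$. If $k=0$, then almost surely no success occurs, as for the urn. Otherwise, suppose that equality holds at some reachable $(a,b)$ with $a\ge1$. Both successors are then reachable, and exchangeability gives
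$$q(a,b)[1-q(a+1,b)]=[1-q(a,b)]\,q(a,b+1).$$
By (12), the left side is at most $\frac{a(b+s)}{(a+b+s)(a+b+s+1)}$, and the right side is at least this number. So equality in (12) holds at both successors. By induction, the sequence has the law of the urn.

For the upper prevision, apply this result to the complementary event and to the function $j\mapsto-g(\hat n-j)$. □

*Proof of Corollary 12.* Events of the form $B\times A$ give (NI), so Theorem 7(iv) holds for some $s$. Suppose that $0<s<\infty$. By (7), passing from $(n,k)=(n,0)$ to $(n+1,1)$ multiplies the width for $B\times B$ by
$$\frac{s+3}{s+1}\cdot\frac{n+s}{n+s+2}.$$
This exceeds one for every $n\ge2$, so $s\in\{0,\infty\}$.

Conversely, all predictive previsions of the Haldane system are precise after the first observation, and the predictive lower previsions of the nearly vacuous system do not depend on the sample (De Cooman et al., 2015, Sections 14 and 10). Neither system ever widens an interval. □
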